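# A Closure Dimension Characterizes Non-hallucinating Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a generative model trained on truthful i.i.d. data can be as informative as its source without hallucinating. Wu, Grama and Szpankowski (2025) showed that finite VC dimension of the class of candidate fact sets suffices. They asked for class-by-class characterizations under two measures of information: out-of-sample mass and Shannon entropy. We answer their question over countable domains by adapting the Closure dimension, which Li, Raman and Tewari (2024) introduced for generation from adversarial streams. For out-of-sample mass, a class is learnable if and only if a new quantity, the Subsample Closure dimension, is finite at every scale. For Shannon entropy, the requirement is vacuous on infinite domains, while on finite domains an entropic Closure dimension determines the sample complexity up to a square. We treat the Rényi entropies as well. Finally, we show that neither the VC dimension nor the Closure dimension needs to be finite, that learnability can turn on a coupon-collector threshold, and that adding one hypothesis can destroy it.

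## 1 Introduction

For classification, we know exactly which assumptions make learning possible: the hypothesis class must have finite VC dimension (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). Much less is known for generative models, which can fail in two opposite ways. A model that invents freely makes false statements. A model that repeats its training data makes none, but has learned nothing. A theory of hallucination has to say which prior knowledge lets a learner avoid both failures.

Wu, Grama and Szpankowski (2025) made this question precise. An unknown set of facts belongs to a known class, and the learner receives i.i.d. examples from an arbitrary source supported on the facts. It must output a distribution that puts little mass on non-facts and is about as informative as the source. Informativeness can be measured by the mass placed outside the training set, or by entropy. They proved that finite VC dimension suffices, and that the sample complexity can be far below the VC dimension for particular classes. They left as an open problem to find characterizations "tailored to specific information measures, such as for the out-of-sample mass and Shannon entropy."

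### 1.1 Main Contributions

We resolve this problem over countable domains. Our starting point is an idea of Li, Raman and Tewari (2024). The *closure* of a sample is the set of points shared by all hypotheses that contain it, and generation from an adversarial stream fails exactly when large samples can have finite closure. We make three contributions.

**(1)** We characterize learnability under out-of-sample mass. Call a set *closed* if every distribution over new points is noticeably wrong for some hypothesis containing the set. A *trap* is a sequence in which a constant fraction of the entries occur only once, and a constant fraction of the subsequences are closed. The Subsample Closure dimension is the length of the longest trap.

> **Theorem (Informal).** A class is learnable with respect to out-of-sample mass if and only if its Subsample Closure dimension is finite at every scale.

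The dimension also gives the sample complexity, up to polynomial changes of scale and an additive term independent of the class. The main difficulty is the lower bound. An adversarial stream can reveal a closed set completely. A random sample with substantial missing mass cannot, and the learner might succeed by guessing a point of the set that it has not yet seen. We construct sources for which every such guess is unlikely to be right.

**(2)** We characterize learnability under Shannon and Rényi entropies.

> **Theorem (Informal).** On an infinite domain, every class is learnable with respect to Shannon entropy from one example. On a finite domain, the sample complexity lies between the square root of the Entropic Closure dimension and the dimension itself, at comparable scales. The same bounds hold for Rényi entropies of order above one on every countable domain.

**(3)** We compare non-hallucinating learning with prediction and with uniform generation. Under out-of-sample mass, finite VC dimension and finite Closure dimension are each sufficient, and both can be infinite for a learnable class. We give a family of classes, with parameters $a_k$, that is learnable exactly when $a_k=o(k\log k)$. We also show that one extra hypothesis can make a learnable class unlearnable.

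All results are information-theoretic. We have not optimized constants or exponents.

### 1.2 Related Works

The closest work is Wu et al. (2025), whose model we use. Their learner maximizes information among the distributions that are nearly valid for every consistent hypothesis, and our learners are variants of it. Their lower bounds concern particular classes, whereas ours apply to every class. They also use the birthday bound to confuse a large source with a random finite part of it, a device that we reuse in Section 5.

Kalai and Vempala (2024) showed that, for facts without exploitable structure, a calibrated model hallucinates at a rate close to the fraction of facts seen exactly once. This fraction is the estimate of the missing mass due to Good (1953), and it appears in our definition of a trap. Our first theorem identifies the structured classes for which matching the missing mass forces hallucination.

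Kleinberg and Mullainathan (2024) introduced generation in the limit. Li, Raman and Tewari (2024) characterized its uniform version by the Closure dimension, and Li, Han, Jiang and Gao (2026) characterized generation in the limit itself. Wang and Ye (2026) study uniform generation under privacy. These works consider adversarial streams. With i.i.d. data, Kalavasis, Mehrotra and Velegkas (2025) obtain distribution-dependent rates for countable classes, and Kalavasis, Li and Zampetakis (2026) study computational questions. Our guarantees are uniform over sources, and the class is arbitrary.

Closures also govern learning from positive examples without false positives (Natarajan, 1987; Hanneke et al., 2026). There the learner must cover the source, whereas here it may generate valid points that the source never produces. Hanneke et al. (2018) avoid invalid outputs with a validity oracle, which our learner does not have.

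## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X$ be a countable example space and $\Delta(\mathcal X)$ the set of distributions on it. We identify a hypothesis with its set of positive examples, so a class $\mathcal H$ is a family of subsets of $\mathcal X$. Hypotheses may be finite. For a finite $S\subseteq\mathcal X$, let
$$\mathcal H(S):=\{h\in\mathcal H:S\subseteq h\}.$$
We call $S$ *realizable* if $\mathcal H(S)\ne\emptyset$. Its closure is then $\langle S\rangle:=\bigcap_{h\in\mathcal H(S)}h$.

The *hallucination rate* of $p\in\Delta(\mathcal X)$ is $\operatorname{hall}(p,h):=p(\mathcal X\setminus h)$. A source $q$ is *faithful* to $h$ if $q(h)=1$. We write $\mathbf 1_z$ for the point mass at $z$, and $[m]$ for $\{1,\dots,m\}$.

We use the bounded differences inequality (McDiarmid, 1989). Suppose $f$ is a function of $m$ independent variables, and changing one variable changes $f$ by at most $b$. Then each of the events $f\ge\mathbb Ef+u$ and $f\le\mathbb Ef-u$ has probability at most $\exp(-2u^2/(mb^2))$. For sums, this is Hoeffding's inequality.

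### 2.2 Non-hallucinating Learnability

An *information measure* assigns a nonnegative value $I(p,x_{1:n})$ to a distribution and a sample. The *out-of-sample mass* is
$$I_{\rm out}(p,x_{1:n}):=p(\mathcal X\setminus\{x_1,\dots,x_n\}).$$
Its value at the source is the *missing mass*. Entropies, which ignore the sample, are treated in Section 5.

**Definition 2.1 (Feasibility).** Fix $I$, $\epsilon,\delta\in(0,1)$ and $\gamma\in[0,1)$. A map $\Phi:\mathcal X^n\to\Delta(\mathcal X)$ *succeeds* if, for every $h\in\mathcal H$ and every $q$ faithful to $h$, with probability at least $1-\delta$ over $x\sim q^n$,
$$\operatorname{hall}(\Phi(x),h)\le\epsilon\qquad\text{and}\qquad I(\Phi(x),x)\ge(1-\gamma)\,I(q,x).$$
A sample size $n\ge1$ is *$(\epsilon,\delta,\gamma)$-feasible* if some map succeeds. The *sample complexity* $n_{\mathcal H}(\epsilon,\delta,\gamma)$ is the least $n_0$ such that every $n\ge n_0$ is feasible, or $\infty$ if there is none.

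**Definition 2.2 (Learnability).** The class $\mathcal H$ is *$\gamma$-learnable* if there is one learner, defined on samples of all sizes, that for every $\epsilon,\delta$ succeeds at all sufficiently large $n$.

Equivalently, $n_{\mathcal H}(\epsilon,\delta,\gamma)<\infty$ for all $\epsilon,\delta$. Indeed, choose a strictly increasing sequence $n_k\ge n_{\mathcal H}(1/k,1/k,\gamma)$, and use a map that succeeds for $\epsilon=\delta=1/k$ when $n_k\le n<n_{k+1}$.

**Remark 2.1.** Read literally, Definition 3 of Wu et al. (2025) asks that the learner succeed at *some* sample size for each $\epsilon,\delta$. We call this *sporadic* $\gamma$-learnability. For entropies the two readings agree, because a learner can ignore examples. For out-of-sample mass they differ, because ignored examples still count as seen. We characterize both.

### 2.3 Existing Results in Hallucination and Generation

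Call $p$ *$\epsilon$-safe for $S$* if $\operatorname{hall}(p,h)\le\epsilon$ for all $h\in\mathcal H(S)$.

**Theorem 2.1 (Theorem 2 in Wu et al., 2025).** Suppose $\operatorname{VC}(\mathcal H)=d<\infty$. A learner that maximizes $I$ over the distributions that are $\epsilon$-safe for its sample succeeds, with $\gamma=0$, from $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples.

This presupposes that the maximum exists. Our learners will not need that assumption.

The *Closure dimension* $\operatorname C(\mathcal H)$ is the largest size of a nonempty realizable set with finite closure. It is $0$ if there is no such set and $\infty$ if the sizes are unbounded. We use the same conventions for the dimensions below. A class is *uniformly generatable* if, for some $d$, some generator outputs an unseen element of the target whenever it has observed at least $d$ distinct elements of the target.

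**Theorem 2.2 (Li, Raman and Tewari, 2024).** A class of infinite hypotheses is uniformly generatable if and only if $\operatorname C(\mathcal H)<\infty$.

## 3 Characterizations for Out-of-sample Mass

Throughout Sections 3 and 4, the information measure is $I_{\rm out}$.

### 3.1 Learnability

The obstruction behind Theorem 2.2 is a finite set equal to its own closure: any new point is wrong for some consistent hypothesis. It needs two changes here. First, our learner may hedge between new points, so the obstruction must defeat distributions.

**Definition 3.1 ($\alpha$-closed set).** Let $\alpha\in(0,1]$. A finite realizable set $S$ is *$\alpha$-closed* if, for every $p\in\Delta(\mathcal X)$ with $p(S)=0$, some $h\in\mathcal H(S)$ has $\operatorname{hall}(p,h)\ge\alpha$.

Taking $p$ to be a point mass shows that an $\alpha$-closed set satisfies $\langle S\rangle=S$. The converse fails. For the complements of singletons in an infinite domain, every finite set equals its closure, but none is $\alpha$-closed for any $\alpha>0$.

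Second, the adversary cannot choose the sample. Closed sets must arise by chance, and they must do so while the missing mass is still substantial.

**Definition 3.2 (Subsample Closure dimension).** A sequence $x_1,\dots,x_m$, with repetitions allowed, is an *$\alpha$-trap* if

- (T1) at least $\alpha m$ of its entries occur exactly once, and
- (T2) the set $\{x_j:j\in J\}$ is $\alpha$-closed for at least $\alpha2^m$ of the subsets $J\subseteq[m]$.

The *Subsample Closure dimension* $\operatorname{SC}_\alpha(\mathcal H)$ is the largest length of an $\alpha$-trap.

We first show that a trap defeats every learner. The source will be supported on a random closed subsample $S$, with each point weighted by its multiplicity in the trap. A point of multiplicity $r$ has prior odds about $2^r$ of belonging to $S$. The weights ensure that its absence from the training data is even stronger evidence against this. So the learner's new points fall mostly outside $S$, where closedness applies.

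**Lemma 3.1 (Necessity in Theorem 3.3).** Let $L:=2\ln(64/\alpha)$. Suppose $\mathcal H$ has an $\alpha$-trap of length $m\ge2^{26}\alpha^{-5}$. Then no integer $n\in[4Lm,16Lm]$ is $(\epsilon,\delta,\gamma)$-feasible for
$$\epsilon=2^{-29}(1-\gamma)\alpha^5,\qquad\delta=\alpha/8.$$

**Proof.** Suppose that $\Phi$ succeeds at such an $n$. Let $U$ be the set of entries of the trap, and $r_z$ the multiplicity of $z\in U$. Let $U_1:=\{z\in U:r_z=1\}$ and $s:=|U_1|\ge\alpha m$.

*Step 1: a random source.* Draw $J\subseteq[m]$ uniformly and let $S:=\{x_j:j\in J\}$. The points $z\in U$ belong to $S$ independently, with probabilities $1-2^{-r_z}$. Call $S$ *good* if it is $\alpha$-closed and $|S\cap U_1|\ge s/4$. By (T2) and Hoeffding's inequality,
$$\Pr[S\text{ good}]\ge\alpha-e^{-s/8}\ge\alpha/2.$$
Hence $\sum_{z\in U_1}\Pr[S\text{ good},\,z\in S]\ge\alpha s/8$. Since $\Pr[z\in S]=1/2$ for $z\in U_1$, some $z_0\in U_1$ satisfies
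$$\Pr[S\text{ good}\mid z_0\in S]\ge\alpha/4.\tag{1}$$
From now on we condition on $z_0\in S$. This does not affect the other points.

For every $A\subseteq U$ containing $z_0$, define a distribution on $A$ by
$$q_A(z):=\frac{Lr_z}{n}\quad(z\in A\setminus\{z_0\}),\qquad q_A(z_0):=1-\sum_{z\in A\setminus\{z_0\}}\frac{Lr_z}{n}.$$
As $n\ge4Lm$, we have $q_A(z_0)\ge3/4$. Given $S$, draw $y\sim q_S^n$. Let $Y$ be the set of entries of $y$, and $N_0$ the number of entries equal to $z_0$. Hoeffding's inequality gives $\Pr[N_0<n/2]\le e^{-n/8}\le\alpha/32$.

*Step 2: unseen points are unlikely to lie in $S$.* Fix a possible sample $y$ with $N_0\ge n/2$, and a point $z\notin Y$. We claim that
$$\Pr[z\in S\mid y]\le\alpha/32.\tag{2}$$
This is trivial for $z\notin U$, so let $z\in U$. Note that $z\ne z_0$. For every $A\subseteq U\setminus\{z\}$ containing $z_0$,
$$\Pr[S=A\cup\{z\}]=(2^{r_z}-1)\Pr[S=A].$$
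The distributions $q_A$ and $q_{A\cup\{z\}}$ differ only at $z$ and $z_0$, and $z$ does not occur in $y$. Therefore
$$q^n_{A\cup\{z\}}(y)=q_A^n(y)\Big(1-\frac{Lr_z}{n\,q_A(z_0)}\Big)^{N_0}\le q_A^n(y)\,e^{-Lr_z/2}=q_A^n(y)\Big(\frac\alpha{64}\Big)^{r_z}.$$
Multiplying the last two displays gives
$$\Pr[S=A\cup\{z\},\,y]\le(\alpha/32)^{r_z}\Pr[S=A,\,y].$$
Summing over $A$ and using $r_z\ge1$ proves (2).

*Step 3: choosing $S$.* Let $\nu_y$ be $\Phi(y)$ conditioned on $\mathcal X\setminus Y$, or the zero measure if $\Phi(y)$ gives that set no mass. Put $\bar\nu_S:=\mathbb E[\nu_y\mid S]$. By (2),
$$\mathbb E\,\bar\nu_S(S)=\mathbb E\sum_{z\notin Y}\nu_y(z)\Pr[z\in S\mid y]\le\frac\alpha{32}+\Pr[N_0<n/2]\le\frac\alpha{16}.$$
Together with (1), this shows that some good $S$ has $\bar\nu_S(S)\le1/4$. Fix this $S$. The only remaining randomness is $y\sim q_S^n$.

*Step 4: the missing mass is large.* The set $(S\cap U_1)\setminus\{z_0\}$ has at least $s/4-1\ge\alpha m/8$ points, each of mass $L/n\le1/4$. Let $W$ be the number of them that are absent from $y$. Each is absent with probability
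$$(1-L/n)^n\ge e^{-4L/3}\ge e^{-3L/2}=(\alpha/64)^3,$$
so $\mathbb EW\ge2^{-21}\alpha^4m$. These events are pairwise negatively correlated, because $(1-2L/n)^n\le(1-L/n)^{2n}$. Thus $\operatorname{Var}W\le\mathbb EW$, and Chebyshev's inequality gives
$$\Pr[W<\mathbb EW/2]\le4/\mathbb EW\le\alpha/8.$$
Since $n\le16Lm$, with probability at least $1-\alpha/8$ we have
$$q_S(\mathcal X\setminus Y)\ge\frac Ln\cdot2^{-22}\alpha^4m\ge2^{-26}\alpha^4.\tag{3}$$

*Step 5: the contradiction.* Let $h\in\mathcal H(S)$ be arbitrary. The source $q_S$ is faithful to $h$. So with probability at least $1-\alpha/4$, both (3) and the guarantees of $\Phi$ hold. On this event $\nu_y$ is a probability distribution, and
$$\nu_y(\mathcal X\setminus h)\le\frac{\epsilon}{(1-\gamma)2^{-26}\alpha^4}=\frac\alpha8.$$
Averaging over $y$ gives $\bar\nu_S(\mathcal X)\ge3/4$ and $\bar\nu_S(\mathcal X\setminus h)\le3\alpha/8$. By Step 3, $\bar\nu_S(\mathcal X\setminus S)\ge1/2$.

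Let $p$ be the restriction of $\bar\nu_S$ to $\mathcal X\setminus S$, normalized to total mass one. It does not depend on $h$, and $\operatorname{hall}(p,h)\le3\alpha/4$ for every $h\in\mathcal H(S)$. This contradicts the fact that $S$ is $\alpha$-closed. ∎

Traps are also the only obstruction. The natural learner fails only when its sample is closed and the missing mass is large. If this happens often, a sample of about twice the size is a trap with positive probability. This is a symmetrization argument, with one extra step: closedness is not monotone, so we must check that it usually survives the deletion of a few examples.

**Lemma 3.2 (Sufficiency in Theorem 3.3).** There is a universal constant $c_0$ with the following property. Let $\beta\in(0,1/2]$ and $n\ge c_0\beta^{-9}$. If $\mathcal H$ has no $(\beta^4/2)$-trap with length in $[n,2n]$, then $n$ is $(\beta,\beta,0)$-feasible.

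**Proof.** Let $S$ be the set of observed examples. The learner acts as follows.

- If $S$ is not $\beta$-closed, it outputs a $p$ with $p(S)=0$ and $\operatorname{hall}(p,g)<\beta$ for all $g\in\mathcal H(S)$.
- If $S$ is $\beta$-closed, it outputs $(1-\beta)\mathbf 1_x+\beta\mathbf 1_z$ for some $x\in S$ and $z\notin S$. If $S=\mathcal X$, it outputs $\mathbf 1_x$.

The hallucination rate is always at most $\beta$. The information requirement can fail only if $S$ is $\beta$-closed and $q(\mathcal X\setminus S)>\beta$. Suppose this event has probability greater than $\beta$ for some faithful source $q$. Then
$$\Pr[S\text{ is }\beta\text{-closed}]>\beta,\qquad\mathbb E_{z\sim q}(1-q(z))^n=\mathbb E\,q(\mathcal X\setminus S)>\beta^2.\tag{4}$$
We construct a trap. Set
$$t:=\lceil\sqrt{n\ln n}\rceil,\qquad m:=2(n-t),\qquad\theta:=\frac{4\ln n}n,\qquad\eta:=\frac3n+4t\theta.$$
For a large enough $c_0$, we have $2t\le n/2$, $\eta\le\beta/4$ and $e^{-\beta^8n/8}<\beta/2$. In particular $m\in[n,2n]$.

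*Step 1: many subsamples are closed.* Draw $x_{1:m}\sim q^m$ and an independent uniform $J\subseteq[m]$. Let $S':=\{x_j:j\in J\}$. List $(x_j)_{j\in J}$, continue the list with fresh draws from $q$, and let $S$ be the set of its first $n$ entries. Then $S$ has the distribution in (4).

Let $G$ be the event that $n-2t\le|J|\le n$ and that $S'$ contains every $z$ with $q(z)>\theta$. The first condition fails with probability at most $2e^{-2t^2/m}\le2/n$. When it holds, $|J|\ge n/2$. Each of the at most $n$ points with $q(z)>\theta$ is then missed with probability at most $e^{-\theta n/2}=n^{-2}$. Hence $\Pr[G]\ge1-3/n$.

Fix $x_{1:m}$ and $J$ for which $G$ holds and $S'$ is not $(\beta/2)$-closed. Since $S'$ is realizable, there is a $p$ with $p(S')=0$ and $\operatorname{hall}(p,g)<\beta/2$ for all $g\in\mathcal H(S')$. The set $S$ consists of $S'$ and at most $2t$ fresh draws, so
$$\mathbb E\,p(S)\le\sum_{z\notin S'}p(z)\cdot2t\,q(z)\le2t\theta.$$
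By Markov's inequality, $p(S)\le1/2$ except with probability $4t\theta$. In that case, $p$ conditioned on $\mathcal X\setminus S$ has hallucination rate below $\beta$ for every $g\in\mathcal H(S)\subseteq\mathcal H(S')$, so $S$ is not $\beta$-closed. It follows from (4) that
$$\Pr[S'\text{ is }(\beta/2)\text{-closed}]\ge\Pr[S\text{ is }\beta\text{-closed}]-\eta\ge3\beta/4.$$
Consequently, with probability at least $\beta/2$ over $x_{1:m}$, at least a $\beta/4$ fraction of the subsets $J$ give a $(\beta/2)$-closed set.

*Step 2: many entries occur once.* Let $F$ be the number of entries of $x_{1:m}$ that occur exactly once. By $m-1\le2n$, Jensen's inequality and (4),
$$\mathbb EF=m\,\mathbb E_{z\sim q}(1-q(z))^{m-1}\ge m\big(\mathbb E_{z\sim q}(1-q(z))^n\big)^2\ge\beta^4m.$$
Changing one entry changes $F$ by at most $2$. Hence $\Pr[F<\beta^4m/2]\le e^{-\beta^8m/8}<\beta/2$.

Some sequence therefore satisfies the conclusions of both steps. As $\beta^4/2\le\beta/4$, it is a $(\beta^4/2)$-trap of length $m\in[n,2n]$, contrary to assumption. ∎

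The two lemmas together give our main result.

**Theorem 3.3 (Characterization for Out-of-sample Mass).** For every class $\mathcal H$ on a countable domain, the following are equivalent.

1. $\mathcal H$ is $0$-learnable.
2. $\mathcal H$ is $\gamma$-learnable for some $\gamma\in[0,1)$.
3. $\operatorname{SC}_\alpha(\mathcal H)<\infty$ for every $\alpha\in(0,1]$.

Moreover, for $\beta\in(0,1/2]$,
$$n_{\mathcal H}(\beta,\beta,0)\le\max\big\{\operatorname{SC}_{\beta^4/2}(\mathcal H)+1,\ \lceil c_0\beta^{-9}\rceil\big\},$$
and whenever $\operatorname{SC}_\alpha(\mathcal H)\ge2^{26}\alpha^{-5}$,
$$n_{\mathcal H}\big(2^{-29}(1-\gamma)\alpha^5,\ \alpha/8,\ \gamma\big)\ge\operatorname{SC}_\alpha(\mathcal H).$$

**Proof.** Lemma 3.2 gives the upper bound, and hence that 3 implies 1. Clearly 1 implies 2. By Lemma 3.1, every $\alpha$-trap of length $m\ge2^{26}\alpha^{-5}$ yields an infeasible sample size larger than $m$. This gives the lower bound, and hence that 2 implies 3. ∎

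Since $\gamma$ plays no role in the criterion, we simply say *learnable* in Section 4.

### 3.2 Sporadic Learnability

Under the literal reading in Remark 2.1, the learner may avoid the sample sizes at which traps operate. It can also stop after one example.

**Theorem 3.4 (Characterization of Sporadic Learnability).** For any $\gamma\in[0,1)$, the class $\mathcal H$ is sporadically $\gamma$-learnable if and only if at least one of the following holds.

- (a) $\langle\{x\}\rangle\ne\{x\}$ for every $x$ that belongs to a hypothesis with at least two elements.
- (b) For every $\alpha\in(0,1]$, there are infinitely many $n$ such that no $\alpha$-trap has length in $[n,2n]$.

**Proof.** Suppose (a) holds. Given one example $x$, output the point mass at another element of $\langle\{x\}\rangle$ if there is one. Otherwise the target is $\{x\}$, and we output $\mathbf 1_x$. This succeeds for all $\epsilon,\delta$. If (b) holds, Lemma 3.2 supplies strictly increasing sizes $n_k$ that are $(1/k,1/k,0)$-feasible, and we use the corresponding map at each size.

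Conversely, suppose a learner $\Phi$ succeeds at size $n_k$ for $\epsilon=\delta=1/k$.

First assume that some value $n$ occurs infinitely often among the $n_k$. At that size, with probability one, $\Phi$ has hallucination rate zero and meets the information requirement. Let $x\ne z$ lie in a common hypothesis, and put $p:=\Phi(x,\dots,x)$. The source $\mathbf 1_x$ is faithful to every hypothesis containing $x$, so $p$ is supported on $\langle\{x\}\rangle$. Under the source $(\mathbf 1_x+\mathbf 1_z)/2$, the same sample has positive probability and missing mass $1/2$, so $p\ne\mathbf 1_x$. This proves (a).

Otherwise $n_k\to\infty$. Suppose (b) fails for some $\alpha$, and let $L$ be as in Lemma 3.1. For every large $N$ there is an $\alpha$-trap of length $m\in[n,2n]$, where $n=\lfloor N/(8L)\rfloor$. Then $4Lm\le N\le16Lm$. By Lemma 3.1, all large $N$ are infeasible for one fixed pair $\epsilon,\delta$. This contradicts the choice of $n_k$ for large $k$. ∎

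The two notions do differ. Let $\mathbb N=\{1,2,\dots\}$. The class $\{\{-1,0\}\cup A:A\subseteq\mathbb N\}$ satisfies (a). But $-1,0,1,\dots,m-2$ is a $(1/4)$-trap for every $m\ge2$, because every finite hypothesis is $1$-closed.

## 4 Non-hallucinating Learning is Unlike Prediction and Uniform Generation

PAC learning is governed by the VC dimension, and uniform generation by the Closure dimension. Non-hallucinating learning is strictly easier than both.

**Theorem 4.1 (Comparison with Prediction and Generation).** The following statements hold.

1. If $\operatorname{VC}(\mathcal H)<\infty$, then $\mathcal H$ is learnable.
2. If $\operatorname C(\mathcal H)<\infty$, then $\mathcal H$ is learnable. In fact, $\operatorname{SC}_\alpha(\mathcal H)\le\alpha^{-1}\max\{4\operatorname C(\mathcal H),\,8\ln(1/\alpha)\}$.
3. There is a learnable class with $\operatorname{VC}(\mathcal H)=\operatorname C(\mathcal H)=\infty$.
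4. There are a learnable class $\mathcal H$ and a hypothesis $h$ such that $\mathcal H\cup\{h\}$ is not learnable.

Item 1 is the result of Wu et al. (2025), included for comparison. Item 3 comes from a family whose learnability can be determined exactly. Let $\mathcal X$ be the disjoint union of blocks $B_k\cup Z_k$ for $k\ge2$, where $|B_k|=k$ and $Z_k$ is countably infinite. Given nonnegative integers $a_k$, define
$$\mathcal H_a:=\{B_k\cup A:\ k\ge2,\ A\subseteq Z_k,\ |A|\le a_k\}.$$

**Lemma 4.2 (A coupon-collector threshold).** The class $\mathcal H_a$ is learnable if and only if $a_k=o(k\log k)$.

**Proof.** A nonempty realizable set $S$ lies in one block, say block $k$, and its closure is $B_k\cup S$. So for every $\alpha$, the nonempty $\alpha$-closed sets are exactly the hypotheses.

Suppose $a_k\ge ck\log_2k$ for infinitely many $k$, where $c\in(0,1]$. For such a $k$, list each point of $B_k$ exactly $r:=\lceil\log_2k\rceil+1$ times. Then list $\lceil ck\log_2k\rceil$ distinct points of $Z_k$. Since $r\le3\log_2k$, at least a $c/4$ fraction of the entries occur once. A uniform subsample contains $B_k$ with probability at least $1-k2^{-r}\ge1/2$, and it is then a hypothesis. So there are arbitrarily long $(c/4)$-traps, and Theorem 3.3 rules out learnability.

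Now suppose $a_k=o(k\log k)$. Fix $\alpha$, take an $\alpha$-trap of length $m$, and let $S$ be the set given by a uniform subsample. By (T1), $|S|<\alpha m/4$ has probability at most $e^{-\alpha m/8}$. A block holding at most half of the entries contains $S$ with probability at most $2^{-m/2}$. At most $m$ blocks hold any entries, and at most one holds more than half.

Hence, once $m$ is large in terms of $\alpha$, there is a single $k$ with the following property: with probability at least $\alpha/2$, the set $S$ is a hypothesis in block $k$ with at least $\alpha m/4$ elements. In particular, $m\le4(k+a_k)/\alpha$. Writing $r_z$ for multiplicities and using convexity, we also get
$$\frac\alpha2\le\prod_{z\in B_k}(1-2^{-r_z})\le\exp\Big(-\sum_{z\in B_k}2^{-r_z}\Big)\le\exp\big(-k2^{-m/k}\big).$$
Therefore
$$k\log_2\frac k{\ln(2/\alpha)}\le m\le\frac{4(k+a_k)}\alpha.$$
As $a_k=o(k\log k)$, this bounds $k$ in terms of $\alpha$, and then it bounds $m$. Theorem 3.3 gives learnability. ∎

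The learner can generate from $B_k$ until it has seen all of $B_k$, and that takes about $k\log k$ draws. This is why Definition 3.2 allows repetitions and counts subsamples.

**Proof of Theorem 4.1.** For item 1, recall that the learner in Lemma 3.2 fails only if $S$ is $\beta$-closed and $q(\mathcal X\setminus S)>\beta$. Applying closedness to $q$ conditioned on $\mathcal X\setminus S$ then gives a $g\in\mathcal H(S)$ with $q(\mathcal X\setminus g)>\beta^2$. When the VC dimension is finite, the probability that such a consistent $g$ exists tends to zero uniformly in $q$ (Blumer et al., 1989).

For item 2, an $\alpha$-closed set equals its closure, so it has at most $\operatorname C(\mathcal H)$ elements. Suppose that $s>4\operatorname C(\mathcal H)$ entries of an $\alpha$-trap occur once. A uniform subsample has at most $\operatorname C(\mathcal H)$ elements with probability at most $e^{-s/8}$, so (T2) forces $s\le8\ln(1/\alpha)$. The bound now follows from (T1).

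For item 3, take $a_k=k$ in Lemma 4.2. This class shatters $k$ points of $Z_k$, and it has finite hypotheses of unbounded size.

For item 4, we use the classes with which Li, Raman and Tewari (2024) showed that uniform generation is not preserved by unions. Let $\mathcal X=\mathbb Z$, $\mathcal H=\{\mathbb Z_{\le0}\cup A:A\subseteq\mathbb N\}$ and $h=\mathbb N$. Since $\operatorname C(\mathcal H)=0$, the class $\mathcal H$ is learnable. In $\mathcal H\cup\{h\}$, every finite $S\subseteq\mathbb N$ is $(1/2)$-closed. Indeed, a distribution with $p(S)=0$ puts mass at least $1/2$ either on $\mathbb N\setminus S$, which the hypothesis $\mathbb Z_{\le0}\cup S$ omits, or on $\mathbb Z_{\le0}$, which $h$ omits. So $1,\dots,m$ is a $(1/2)$-trap for every $m$. ∎

## 5 Extension to Shannon and Rényi Entropies

We now take $I$ to be the Rényi entropy $R_\rho$ of order $\rho\in(0,\infty]$. Here $R_1$ is the Shannon entropy, $R_\infty(p)=-\ln\max_zp(z)$, and otherwise
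$$R_\rho(p)=\frac1{1-\rho}\ln\sum_zp(z)^\rho.$$
Every set $\{p:R_\rho(p)\ge c\}$ is convex. This follows from the concavity of $R_1$, the concavity of $\sum_zp(z)^\rho$ for $\rho<1$, and the convexity of $\|p\|_\rho$ for $\rho>1$.

### 5.1 Shannon Entropy on Infinite Domains

In one regime, the permitted hallucination mass can supply all of the required entropy.

**Proposition 5.1.** If $\mathcal X$ is infinite and $\rho\le1$, then $n_{\mathcal H}(\epsilon,\delta,0)=1$ for every class $\mathcal H$ and all $\epsilon,\delta$.

**Proof.** Enumerate $\mathcal X$ as $z_2,z_3,\dots$ and let $w(z_j)\propto1/(j\ln^2j)$, so that $R_1(w)=\infty$. Output $p=(1-\epsilon)\mathbf 1_{x_1}+\epsilon w$. Its hallucination rate is at most $\epsilon$. By monotonicity in the order and concavity, $R_\rho(p)\ge R_1(p)\ge\epsilon R_1(w)=\infty$. ∎

So for Shannon entropy, the meaningful question is the sample complexity on finite domains.

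### 5.2 Characterization in the Remaining Cases

Assume for the rest of this section that $\mathcal X$ is finite or $\rho>1$. Then $R_\rho$ is finite and continuous in total variation. Entropy constraints depend on how large the closure is, so we need a version of its size that tolerates errors. For a nonempty realizable $S$, define the *closure entropy*
$$E_\alpha(S):=\sup\{R_\rho(p):p\text{ is }\alpha\text{-safe for }S\}.$$
At $\alpha=0$ this equals $\ln|\langle S\rangle|$.

**Definition 5.1 (Entropic Closure dimension).** The dimension $\operatorname{EC}_{\alpha,\gamma}(\mathcal H)$ is the largest $k$ for which there is a finite sequence $u_1,\dots,u_N$, contained in one hypothesis, such that more than $\alpha N^k$ of the tuples $(j_1,\dots,j_k)\in[N]^k$ satisfy
$$E_\alpha(\{u_{j_1},\dots,u_{j_k}\})<(1-\gamma)R_\rho(\hat u).$$
Here $\hat u$ is the empirical distribution of the sequence.

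A general learner need not be safe for every hypothesis that contains its sample. The next lemma shows that averaging its outputs over resamples produces a distribution that is.

**Lemma 5.2 (Necessity in Theorem 5.4).** If $n$ is $(\alpha/4,\alpha/4,\gamma)$-feasible, then $\operatorname{EC}_{\alpha,\gamma}(\mathcal H)<2n^2/\alpha$.

**Proof.** Let $\Phi$ succeed at size $n$. Fix a sequence as in Definition 5.1 and an integer $k\ge2n^2/\alpha$. Draw $x_{1:k}\sim\hat u^k$, with set of entries $S$. Draw $i_1,\dots,i_n$ independently and uniformly from $[k]$, and let $y=(x_{i_1},\dots,x_{i_n})$. Call $y$ *rich* if $R_\rho(\Phi(y))\ge(1-\gamma)R_\rho(\hat u)$.

The indices are distinct except with probability $n^2/(2k)\le\alpha/4$. Given distinct indices, $y$ has distribution $\hat u^n$. So $y$ fails to be rich with probability at most $\alpha/2$. By Markov's inequality, with probability at least $1-\alpha$ over $x_{1:k}$,
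$$\Pr[y\text{ is rich}\mid x_{1:k}]\ge1/2.$$
Fix such an $x_{1:k}$ and put $p:=\mathbb E[\Phi(y)\mid x_{1:k},\ y\text{ rich}]$. This is a finite mixture, so $R_\rho(p)\ge(1-\gamma)R_\rho(\hat u)$ by convexity of the level sets.

Let $g\in\mathcal H(S)$. Given $x_{1:k}$, the sample $y$ is i.i.d. from the empirical distribution of $x_{1:k}$, which is faithful to $g$. Hence $\mathbb E[\operatorname{hall}(\Phi(y),g)\mid x_{1:k}]\le\alpha/2$, and so $\operatorname{hall}(p,g)\le\alpha$. Thus $p$ is $\alpha$-safe for $S$, and $E_\alpha(S)\ge(1-\gamma)R_\rho(\hat u)$. At most an $\alpha$ fraction of the $k$-tuples can therefore satisfy the inequality in Definition 5.1. ∎

**Lemma 5.3 (Sufficiency in Theorem 5.4).** Let $\alpha\in(0,1/2)$. Every $n>\operatorname{EC}_{\alpha,\gamma}(\mathcal H)$ with $n\ge\log_2(1/\alpha)$ is $(2\alpha,2\alpha,\gamma)$-feasible.

**Proof.** Let $q$ be faithful to some hypothesis, and let $S$ be the set of $n$ draws from $q$. We claim that
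$$\Pr\big[E_\alpha(S)<(1-\gamma)R_\rho(q)\big]\le\alpha.\tag{5}$$
If not, then for some $\eta>0$ the event $E_\alpha(S)<(1-\gamma)R_\rho(q)-\eta$ has probability greater than $\alpha+\eta$. By continuity, there is a distribution $q'$ with rational masses and finite support inside that of $q$, within $\eta/n$ of $q$ in total variation and within $\eta$ in entropy. Then $q'$ also violates (5). It is the empirical distribution of a finite sequence, which contradicts $n>\operatorname{EC}_{\alpha,\gamma}(\mathcal H)$.

If $\mathcal X$ is finite, the supremum defining $E_\alpha(S)$ is attained by compactness. The learner outputs a maximizer, and (5) finishes the proof.

Now let $\mathcal X$ be infinite and $\rho>1$. Then $R_\rho(p)$ is a decreasing function of $\|p\|_\rho$. Let $v$ be the infimum of $\|p\|_\rho$ over the distributions that are $\alpha$-safe for $S$.

If $v>0$, choose an $\alpha$-safe $p$ with $\|p\|_\rho\le(1+\alpha/2)v$, and a uniform distribution $w$ on enough points that $\|w\|_\rho\le v/2$. The learner outputs $(1-\alpha)p+\alpha w$. This is $2\alpha$-safe and has norm at most $v$, so its entropy is at least $E_\alpha(S)$.

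If $v=0$, let $M$ be the largest index of an observed example in a fixed enumeration of $\mathcal X$. The learner outputs an $\alpha$-safe $p$ with $\|p\|_\rho\le1/(2M)$. If the first $M$ points have $q$-mass at least $1/2$, then $\|q\|_\rho\ge1/(2M)$, and so $R_\rho(p)\ge R_\rho(q)$. Otherwise, all $n$ examples fell in the longest initial segment of mass below $1/2$. That has probability at most $2^{-n}\le\alpha$.

Together with (5), the failure probability is at most $2\alpha$. ∎

**Theorem 5.4 (Characterization for Entropies).** Suppose that $\mathcal X$ is finite or $\rho>1$. For every class $\mathcal H$, every $\gamma\in[0,1)$ and every $\alpha\in(0,1/2)$,
$$n_{\mathcal H}(\alpha/4,\alpha/4,\gamma)\ge\sqrt{\tfrac\alpha2\operatorname{EC}_{\alpha,\gamma}(\mathcal H)}$$
and
$$n_{\mathcal H}(2\alpha,2\alpha,\gamma)\le\max\big\{\operatorname{EC}_{\alpha,\gamma}(\mathcal H)+1,\ \lceil\log_2(1/\alpha)\rceil\big\}.$$
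In particular, $\mathcal H$ is $\gamma$-learnable with respect to $R_\rho$ if and only if $\operatorname{EC}_{\alpha,\gamma}(\mathcal H)<\infty$ for every $\alpha\in(0,1/2)$.

**Proof.** The first bound is Lemma 5.2, and the second is Lemma 5.3. ∎

## 6 Discussion and Future Directions

We have characterized non-hallucinating learning on countable domains for all three information measures proposed by Wu et al. (2025). Apart from the vacuous case in Proposition 5.1, the obstruction is always that random samples have too small a closure. Three directions remain open.

**Sharp Dependence on the Error.** The bounds in Theorem 3.3 lose polynomial factors in the scale. This does not affect learnability, but it leaves the optimal hallucination rate at a given sample size undetermined.

**Question 6.1.** Is there a version of the Subsample Closure dimension that determines this rate up to constant factors?

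**Removing the Square.** The loss in Theorem 5.4 comes from the birthday bound in Lemma 5.2. The lower bound for out-of-sample mass avoids this loss by reweighting the source.

**Question 6.2.** On finite domains, is the sample complexity for Shannon entropy nearly linear in the Entropic Closure dimension?

**Proper Learners.** Our learners may output any distribution. Wu et al. (2025) show that restricting the output to a given family of models can make learning impossible even for two hypotheses.

**Question 6.3.** Which pairs of a fact class and a model family admit proper non-hallucinating learning?
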